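# A Short Proof of the Error Bound for Mixed Fixed-Point Iteration by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed fixed-point iteration of Terashita & Hara (2025) estimates a hypergradient from sampled Jacobian matrices. Their main theorem bounds its mean squared error by a constant plus a geometrically decaying term. This paper proves that theorem by one induction, using only convexity and the orthogonality of each new sample's noise to the past. The argument needs no closed forms for the iterates and no separate treatment of bias and variance. It also gives more: the constant is smaller, the decaying term is explicit, and neither depends on the mixing rate. The proof covers every stepsize in $(0,1]$. The published statement also admits stepsizes above one, and a scalar example shows that it is false for each of them.

## 1 Introduction

Hyperparameter optimization, meta learning, and influence estimation all differentiate a cost $f$ through the solution of an inner-problem. When that solution is a fixed point $x(\lambda)=\varphi(x(\lambda),\lambda)$, the derivative is the hypergradient

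$$\mathrm d_\lambda f=\partial_\lambda\varphi\,h+\partial_\lambda f\qquad\text{with}\qquad h=(I-\partial_x\varphi)^{-1}\partial_x f .$$

The expensive part is the vector $h$, which often has to be estimated from minibatch samples of $\partial_x\varphi$.

Terashita & Hara (2025), hereafter TH, introduced an estimator of $h$ called MixedFP and its Krasnosel'skiĭ-Mann (KM) version, MixedFP-KM. Their main result (TH, Theorem 4.5) bounds the error of the $m$-th estimate $v_m$ by

$$\mathbb E\|v_m-h\|^2\le\frac{1+\alpha_\eta}{(1+\sqrt{\alpha_\eta})^2}\,\sigma_\eta+O\big(\max\{\rho_\eta,\alpha_\eta\}^m\big),\tag{1}$$

with constants recalled in Section 3.

The purpose of this paper is a short, self-contained proof of (1). The idea is to add to $v_m$ the predicted contribution of its next $n$ backpropagation terms, and to bound the error for all $n$ at once. One iteration then becomes a convex combination or a contraction, followed by centered noise. Induction on $m$ gives

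$$\mathbb E\|v_m-h\|^2\le(1-\rho_\eta^m)\,\frac{\sigma_\eta}{2}+\rho_\eta^m\,\|h\|^2 ,$$

which implies (1) term by term.

The paper contributes the following:

- We derive the three fixed-stepsize bounds of TH (their Theorems 4.1, 4.5, and 4.6) from one induction. The whole proof is Appendix A.
- We show that $(0,1]$ is exactly the set of stepsizes for which (1) holds in general, which corrects the published range.
- We add two short complements that the main proof does not use: a bound on the gain from mixing, and a direct proof of almost sure convergence.

## 2 Related Work

MixedFP interpolates between the stochastic fixed-point method, StocFP (Koh & Liang, 2017; Grazzi et al., 2021), and stochastic recurrent backpropagation, StocRB (Ji et al., 2021). The only earlier argument for (1) that we know is in TH, Appendices A.3–A.7. It uses five lemmas: closed forms for the iterates, closed forms for their deviations from a deterministic run, an inequality for weighted geometric sums, a variance bound, and a bias bound. The StocRB endpoint is referred to a second calculation in their Appendix B. The variance lemma (TH, Lemma A.4) also has a gap. It treats a sequence $Z_k$ as a martingale, although the conditional mean of $Z_k$ given the past is $r^{-1}PZ_{k-1}$ in their notation. We use none of these lemmas.

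Our ingredients are standard. Contraction-plus-noise bounds for the stochastic KM iteration are given by Grazzi et al. (2021). A pathwise bound on the iterates like ours appears, for example, in Zhou et al. (2026). Adding the conditional mean of a future sum is the usual device of martingale approximation (Gordin, 1969; Kushner & Yin, 2003). Our contribution is the two-index induction that combines them for this estimator.

MixedFP-KM can also be read as an exponential moving average with a correction for its lag. Li & Gu (2025) quantify the variance reduction from such averages in linear regression, and Block & Zhang (2025) study lag corrections for an Ornstein–Uhlenbeck model. Proposition 4 below is a calculation of the former kind.

## 3 Hypergradient and Mixed Fixed-Point Iteration

This section recalls the setting and the estimator of TH.

### 3.1 Setting and Assumptions

Fix $\lambda$. Let $\hat\varphi(x,\lambda;\xi)$ be a random estimate of $\varphi(x,\lambda)$, and let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Norms are Euclidean for vectors and spectral for matrices. The following is contained in Assumptions 1–3 of TH.

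**Assumption 1.** *The maps $\varphi$, $\hat\varphi$, and $f$ are differentiable in $x$, and for all $x$ and $\xi$:*

(i) $\mathbb E\,\hat\varphi(x,\lambda;\xi)=\varphi(x,\lambda)$;

(ii) $\|\partial_x\varphi(x,\lambda)\|\le\rho<1$ *and* $\|\partial_x\hat\varphi(x,\lambda;\xi)\|\le\hat\rho<1$;

(iii) $f(\cdot,\lambda)$ *is $L_f$-Lipschitz.*

Write $A=\partial_x\varphi$, $\hat A_m=\partial_x\hat\varphi(\cdot\,;\xi_m)$, and $c=\partial_xf$, all evaluated at $(x(\lambda),\lambda)$. The target is $h=(I-A)^{-1}c$, which TH denote by $\mathrm d_xf$. We use only the independence of the $\hat A_m$ and

$$\mathbb E\hat A_m=A,\qquad\|A\|\le\rho,\qquad\|\hat A_m\|\le\hat\rho,\qquad\|c\|\le L_f .\tag{2}$$

The first identity follows from (i) by differentiating under the expectation, which (ii) permits by dominated convergence.

### 3.2 MixedFP and MixedFP-KM

Given a mixing rate $\alpha\in[0,1]$ and a stepsize $\eta>0$, MixedFP-KM starts from $v_0=0$ and $w_0=u_0=c$, and iterates

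$$\begin{aligned}
v_{m+1}&=(1-\eta)v_m+\eta\big(\alpha(v_m+u_m)+(1-\alpha)w_m\big),\\
w_{m+1}&=(1-\eta)w_m+\eta(\hat A_mw_m+c),\\
u_{m+1}&=(1-\eta)u_m+\eta\hat A_mu_m .
\end{aligned}\tag{3}$$

MixedFP is the case $\eta=1$, in which $\alpha=0$ gives StocFP and $\alpha=1$ gives StocRB. The sequence $w_m$ alone is StocFP with the KM iteration. The constants in (1) are

$$\sigma_\eta=\frac{2\eta L_f^2\hat\rho^2}{(1-\hat\rho)^2(2-\eta(1-\rho))(1-\rho)},\qquad\rho_\eta=(1-\eta+\eta\hat\rho)^2,\qquad\alpha_\eta=(1-\eta+\eta\alpha)^2 .$$

We use the convention $0^0=1$.

## 4 Error Bounds for Mixed Fixed-Point Iteration

Section 4.1 states the main bound, Section 4.2 settles the range of stepsizes, and Section 4.3 gives the two complements. The proofs are in the appendices.

### 4.1 One Bound for All Mixing Rates

**Theorem 1** (Uniform bound). *Suppose Assumption 1 holds, $\alpha\in[0,1]$, and $0<\eta\le1$. Then for every $m\ge0$,*

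$$\mathbb E\|v_m-h\|^2\le(1-\rho_\eta^m)\,\frac{\sigma_\eta}{2}+\rho_\eta^m\,\|h\|^2 .$$

*The same bound holds with $w_m-u_m$ in place of $v_m$.*

The results of TH follow with explicit constants.

**Corollary 2** (TH, Theorems 4.1, 4.5, and 4.6). *Under the same hypotheses, let $C=L_f^2/(1-\rho)^2$. Then for every $m\ge0$,*

$$\mathbb E\|v_m-h\|^2\le\frac{1+\alpha_\eta}{(1+\sqrt{\alpha_\eta})^2}\,\sigma_\eta+C\rho_\eta^m,\qquad\mathbb E\|w_m-h\|^2\le\sigma_\eta+4C\rho_\eta^m .$$

The first inequality implies (1). At $\eta=1$ it gives both cases of TH's Theorem 4.1, since the factor in front of $\sigma_\eta$ is at most one. The second inequality is their Theorem 4.6. Table 1 compares the bounds on $v_m$.

| Method | Bound in TH | Bound from Theorem 1 |
|---|---|---|
| StocFP, StocRB | $\sigma_1+O(\rho_1^m)$ | $\frac12\sigma_1+C\rho_1^m$ |
| MixedFP | $\frac{1+\alpha_1}{(1+\sqrt{\alpha_1})^2}\sigma_1+O(\max\{\rho_1,\alpha_1\}^m)$ | $\frac12\sigma_1+C\rho_1^m$ |
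| MixedFP-KM | $\frac{1+\alpha_\eta}{(1+\sqrt{\alpha_\eta})^2}\sigma_\eta+O(\max\{\rho_\eta,\alpha_\eta\}^m)$ | $\frac12\sigma_\eta+C\rho_\eta^m$ |

Table 1: Upper bounds on the mean squared error. The factors in the middle column lie in $[\frac12,1]$.

### 4.2 Range of Stepsizes

TH state (1) for $\eta<1/(1-\hat\rho)$, which allows $\eta>1$. That part of the statement is false.

**Proposition 3** (Failure for $\eta>1$). *For every $\eta>1$ there is a problem satisfying Assumptions 1–3 of TH, with $\eta<1/(1-\hat\rho)$, on which (1) fails for every $\alpha\in[0,1)$.*

Corollary 2 therefore covers every stepsize for which (1) is true in general.

**Remark 1.** The proof of Theorem 1 uses $\eta\le1$ only through the three bounds in (4) below. It remains valid for any $\eta>1$ on problems where those bounds hold. The argument of TH also relies on the two matrix bounds in (4).

### 4.3 Effect of Mixing and Decreasing Stepsizes

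Since $u_m\to0$ uniformly, Theorem 1 bounds the limiting error of the unmixed sequence $w_m$ by $\sigma_\eta/2$ as well. The factor in (1) thus does not by itself show a gain from mixing. The next bound does, in agreement with the conclusion of TH.

**Proposition 4** (Gain from mixing). *Suppose Assumption 1 holds, $\alpha\in[0,1)$, and $0<\eta\le1$. With $r=1-\eta+\eta\alpha$ and $R=1-\eta+\eta\rho$,*

$$\limsup_{m\to\infty}\mathbb E\|v_m-h\|^2\le\frac{(1-r)(1+rR)}{(1+r)(1-rR)}\cdot\frac{\sigma_\eta}{2}.$$

The factor is below one whenever $r>0$, and it tends to zero as $\alpha\to1$.

Finally, we recover TH's Theorem 4.4 under a weaker restriction on the stepsizes.

**Proposition 5** (Almost sure convergence). *Suppose Assumption 1 holds and $\alpha\in[0,1)$. Run (3) with deterministic stepsizes $\eta_m\in[0,1]$ such that $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$. Then $v_m\to h$ almost surely.*

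## 5 Conclusion

One induction proves the error bound for MixedFP-KM, together with those for MixedFP, StocFP, and StocRB. It yields a smaller constant and a decay rate that does not deteriorate as the mixing rate grows. The bound holds for all stepsizes up to one and fails in general beyond that.

## A Analysis of MixedFP-KM with a Fixed Stepsize

### A.1 Rewriting the Iteration

Put

$$P=(1-\eta)I+\eta A,\qquad\Delta_m=\eta(\hat A_m-A),$$

$$r=1-\eta+\eta\alpha,\qquad R=1-\eta+\eta\rho,\qquad\hat R=1-\eta+\eta\hat\rho .$$

Then $\eta c=(I-P)h$ and $\rho_\eta=\hat R^2$. For $0<\eta\le1$,

$$0\le r\le1,\qquad\|P\|\le R<1,\qquad\|P+\Delta_m\|\le\hat R<1 .\tag{4}$$

With $s_m=w_m-u_m$, iteration (3) starts from $v_0=s_0=0$, $u_0=c$, and reads

$$v_{m+1}=rv_m+(1-r)s_m+\eta u_m,\qquad s_{m+1}=(P+\Delta_m)s_m+\eta c,\qquad u_{m+1}=(P+\Delta_m)u_m .\tag{5}$$

By (4), on every sample path,

$$\|u_m\|\le\hat R^mL_f,\qquad\|s_m\|\le\eta L_f\sum_{i<m}\hat R^i=(1-\hat R^m)\frac{L_f}{1-\hat\rho}.\tag{6}$$

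Let $\mathbb E_m$ be the conditional expectation given $\xi_0,\dots,\xi_{m-1}$. For any vector $z$ determined by these samples, such as $s_m$ or $u_m$, (2) gives

$$\mathbb E_m[\Delta_mz]=0,\qquad\mathbb E_m\|\Delta_mz\|^2=\eta^2\big(\mathbb E_m\|\hat A_mz\|^2-\|Az\|^2\big)\le\eta^2\hat\rho^2\|z\|^2 .\tag{7}$$

### A.2 Proof of the Main Bound

*Proof of Theorem 1.*

(Constants) Set

$$\tau=\frac{\sigma_\eta}{2},\qquad a=\frac{\eta\hat\rho L_f}{1-\hat\rho},\qquad b=\frac{\eta\hat\rho L_f}{1-\rho}.$$

The definition of $\sigma_\eta$ says that $\tau=a^2/(1-R^2)$. Since $\|A\|\le\mathbb E\|\hat A_m\|\le\hat\rho$, replacing $\rho$ by $\min\{\rho,\hat\rho\}$ preserves (2) and (4) and does not increase $\tau$. So assume $\rho\le\hat\rho$. Then

$$b\le a,\qquad a^2=\tau(1-R^2),\qquad b^2\le ab=\tau(1+R)(1-\hat R)\le\tau(1-\hat R^2).\tag{8}$$

(Two identities) For $n\ge0$ let $B_n=\eta\sum_{i<n}P^i$, so that $B_0=0$ and $\|B_n\|\le1/(1-\rho)$. The vector $B_nu_m$ is the conditional mean of the next $n$ terms $\eta u_m,\dots,\eta u_{m+n-1}$ added together. Define

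$$V_{m,n}=v_m+B_nu_m-h,\qquad S_{m,n}=s_m+B_nu_m-h .$$

Substituting (5), and using $\eta I+B_nP=B_{n+1}$, $B_nP=PB_n$, and $\eta c-h=-Ph$, we obtain

$$\begin{aligned}
V_{m+1,n}&=rV_{m,n+1}+(1-r)S_{m,n+1}+B_n\Delta_mu_m,\\
S_{m+1,n}&=PS_{m,n}+\Delta_ms_m+B_n\Delta_mu_m .
\end{aligned}\tag{9}$$

The initial values are $V_{0,n}=S_{0,n}=B_nc-h=-P^nh$.

(Induction) We show by induction on $m$ that for all $n\ge0$,

$$\max\big\{\mathbb E\|V_{m,n}\|^2,\ \mathbb E\|S_{m,n}\|^2\big\}\le\tau(1-\hat R^{2m})+R^{2(m+n)}\|h\|^2 .\tag{10}$$

The initial values satisfy (10). Assume it for $m$, and write $t=\hat R^m$.

By (6) and (7), the noise terms $\Delta_ms_m$ and $B_n\Delta_mu_m$ have $L^2$ norms at most $(1-t)a$ and $tb$. They have conditional mean zero, so they are orthogonal in $L^2$ to the terms of (9) that do not contain $\Delta_m$.

In the first line of (9), convexity of $\|\cdot\|^2$ and (10) at $(m,n+1)$ give

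$$\mathbb E\|V_{m+1,n}\|^2\le\tau(1-t^2)+t^2b^2+R^{2(m+1+n)}\|h\|^2 .\tag{11}$$

In the second line, $ab\le a^2$ shows that the total noise has second moment at most

$$\big((1-t)a+tb\big)^2\le(1-t^2)a^2+t^2b^2 .$$

Hence (10) at $(m,n)$ gives

$$\mathbb E\|S_{m+1,n}\|^2\le(R^2\tau+a^2)(1-t^2)+t^2b^2+R^{2(m+1+n)}\|h\|^2 .$$

This is again the right side of (11), because $R^2\tau+a^2=\tau$. By (8),

$$\tau(1-t^2)+t^2b^2\le\tau(1-t^2\hat R^2)=\tau(1-\hat R^{2(m+1)}),$$

which proves (10) for $m+1$.

Taking $n=0$ in (10) and using $R^2\le\hat R^2=\rho_\eta$ proves the theorem. $\square$

*Proof of Corollary 2.* We have $\|h\|^2\le C$, and $(1+y)^2\le2(1+y^2)$ with $y=\sqrt{\alpha_\eta}$. So Theorem 1 gives the first inequality. For the second, apply Theorem 1 and (6) to

$$\|w_m-h\|^2\le2\|s_m-h\|^2+2\|u_m\|^2,$$

and use $L_f^2\le C$. $\square$

## B Proofs of the Complementary Results

### B.1 Stepsizes Above One

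*Proof of Proposition 3.* Choose $\rho=\hat\rho\in(0,1)$ so close to one that $\eta(1-\rho)<1$ and $\eta(1+\rho)>2$. In dimension one, take $\hat\varphi=\varphi=-\rho x$ and $f=x$. These deterministic linear maps satisfy Assumptions 1–3 of TH, and

$$h=\frac1{1+\rho},\qquad\Delta_m=0,\qquad P=1-\eta(1+\rho).$$

The identities (9) hold for every $\eta$, and here they give $V_{m,n}=S_{m,n}=-P^{m+n}h$. Thus $|v_m-h|^2=P^{2m}h^2$. On the other hand,

$$|P|=\eta(1+\rho)-1>\max\{1,\eta-1\}\ge\max\{\sqrt{\rho_\eta},\sqrt{\alpha_\eta}\}.$$

The error therefore outgrows the right side of (1). $\square$

### B.2 Gain from Mixing

*Proof of Proposition 4.* By (5), $s_{m+1}-h=P(s_m-h)+\Delta_ms_m$. Solving this recursion and then the one for $v_m$ gives, with $G_n=\sum_{i=0}^nr^{n-i}P^i$,

$$v_m-h=-r^mh+\sum_{k<m}r^{m-1-k}\big(\eta u_k-(1-r)P^kh\big)+(1-r)\sum_{j=0}^{m-2}G_{m-2-j}\Delta_js_j .$$

The first two terms tend to zero uniformly, by (4), (6), and $r<1$. By (6) and (7), the summands of the last term are orthogonal and $\mathbb E\|\Delta_js_j\|^2\le a^2=(1-R^2)\sigma_\eta/2$. Hence

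$$\limsup_{m\to\infty}\mathbb E\|v_m-h\|^2\le(1-r)^2a^2\sum_{n\ge0}\Big(\sum_{i=0}^nr^{n-i}R^i\Big)^2=\frac{(1-r)^2a^2(1+rR)}{(1-r^2)(1-R^2)(1-rR)} .$$

For $r\ne R$, the equality follows by writing the inner sum as $(r^{n+1}-R^{n+1})/(r-R)$ and summing three geometric series. The case $r=R$ follows by continuity. Substituting the value of $a^2$ gives the claim. $\square$

### B.3 Almost Sure Convergence

*Proof of Proposition 5.* We use an elementary fact. Suppose $y_m\ge0$ and

$$y_{m+1}\le(1-\kappa\eta_m)y_m+\eta_m\varepsilon_m,\qquad\kappa\in(0,1],\quad\varepsilon_m\to0 .\tag{12}$$

Then $y_m\to0$. Indeed, for each $\delta>0$ we eventually have $(y_{m+1}-\delta)_+\le(1-\kappa\eta_m)(y_m-\delta)_+$, and $\sum_m\eta_m=\infty$.

Applying (12) with $\kappa=1-\hat\rho$ and $\varepsilon_m=0$ gives $u_m\to0$.

For $w_m$ we use the standard device of absorbing the tail of the noise (Kushner & Yin, 2003). Induction in (3) gives $\|w_m\|\le L_f/(1-\hat\rho)$. The martingale with increments $\eta_j(\hat A_j-A)w_j$ is therefore bounded in $L^2$, so it converges almost surely. Its tails

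$$T_m=\sum_{j\ge m}\eta_j(\hat A_j-A)w_j$$

thus tend to zero almost surely. The sequence $e_m=w_m-h+T_m$ satisfies

$$e_{m+1}=\big((1-\eta_m)I+\eta_mA\big)e_m+\eta_m(I-A)T_m .$$

So (12) with $\kappa=1-\rho$ gives $e_m\to0$, and hence $w_m\to h$, almost surely.

Finally, (3) gives

$$\|v_{m+1}-h\|\le\big(1-(1-\alpha)\eta_m\big)\|v_m-h\|+\eta_m\big(\|u_m\|+\|w_m-h\|\big),$$

and (12) with $\kappa=1-\alpha$ completes the proof. $\square$
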